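# Compatible Constraints in Trading Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a trading network, agents occupy the vertices of a directed graph and sign indivisible contracts along its arcs. Shared infrastructure, priced by tolls, limits which contracts can be executed together. Call such a constraint *compatible* with the network if every feasible profile of quasi-linear, $M^\sharp$-concave preferences has a competitive equilibrium. Kizilkale and Vohra obtained equilibria under polymatroid constraints when one side of each trade values it linearly. We drop that assumption and show that an integral polymatroid is compatible with a network if and only if the two admit no *odd pairing*, a half-integral parity obstruction. Deciding this is coNP-complete for matroids given by rational matrices. For general linear constraints we characterize two stronger requirements, both testable in polynomial time. An integer constraint matrix is compatible at all integer capacities exactly when an explicit matrix is totally unimodular. On a 3-edge-connected network, a full-dimensional constraint is compatible at every integer scale exactly when its facets are integer limits on single trades or on net sales of coalitions, and adjacent facets have non-crossing coalitions.

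## 1 Introduction

A trading network records who can sell to whom. Each arc is a potential contract, directed from its seller to its buyer, and an intermediary has arcs in both directions. When utilities are quasi-linear and valuations are fully substitutable, or $M^\sharp$-concave, some prices on the arcs clear the market (Hatfield et al. 2013, Ikebe et al. 2015, Candogan, Epitropou, and Vohra 2021). Suppose now that the trades share a grid or a quota. Which such constraints leave the existence theorem intact?

Kizilkale and Vohra (2020) raised this question for integral polymatroids. Their main result (Theorem 3.1) gives an equilibrium when each valuation is an $M^\sharp$-concave function of the agent's sales plus a *linear* function of her purchases. They also exhibit two agents with non-separable valuations and no equilibrium, and conclude that separability is crucial. This leaves open every market in which both parties to a trade have non-linear preferences, as well as supply chains that turn inputs into outputs.

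In this paper we determine, for every network and every integral polymatroid, whether an equilibrium is guaranteed for all $M^\sharp$-concave valuations. Theorem 3.1 shows that the only obstruction is an *odd pairing*. The unconstrained existence theorem, the theorem of Kizilkale and Vohra and the failure in their example all follow from it. It also covers multi-sided markets with no separability at all.

Our second contribution goes beyond polymatroids. Theorem 4.1 gives a polynomial time test, on any network, for whether an integer constraint matrix guarantees equilibrium at all integer capacities. Theorem 4.2 describes explicitly, for 3-edge-connected networks, the full-dimensional polyhedra that guarantee equilibrium at every integer scale. With capacities held fixed the question is coNP-complete, even for a linear matroid with one buyer and one seller (Theorem 5.1).

Among earlier results, the closest in aim is that of Kojima, Sun, and Yu (2020), who characterize the constraints on a single firm that preserve substitutability. Gul, Pesendorfer, and Zhang (2019) and Jalota, Ostrovsky, and Pavone (2022) give sufficient conditions in exchange economies and two-sided markets. Our constraints may link any trades in any network, and our conditions are necessary as well as sufficient. The unimodularity theory of Danilov, Koshevoy, and Murota (2001), Baldwin and Klemperer (2019) and Jagadeesan and Teytelboym (2024) guarantees equilibrium from the directions in which demand can move. Such information cannot decide our question. Example 2 gives two polymatroids on one network, with the same edge directions, of which exactly one guarantees equilibrium.

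Several ingredients are borrowed. Parity obstructions to integrality go back to Camion (1965) and appear in market design in Budish et al. (2013). Testing existence against very simple valuations follows Gul and Stacchetti (1999). The use of non-crossing cuts is due to Edmonds and Giles (1977). We take the study of all dilations of a polyhedron from Chervet, Grappe, and Robert (2018).

Section 2 sets up the model and reduces existence to a polyhedral question. Section 3 treats polymatroids and Section 4 general constraints. Section 5 contains the negative results.

## 2 Notation

Let $G=(N,E)$ be a directed multigraph without loops. Arc $e$ has seller $e^+$ and buyer $e^-$, and $\delta(i)$ is the set of arcs at agent $i$. Put $\sigma^i_e=1$ if $i=e^+$ and $\sigma^i_e=-1$ if $i=e^-$. An **outcome** is a vector $x\in\mathbb Z^E_+$. The **net-flow** of agent $i$ is $y^i(x)=(\sigma^i_ex_e)_{e\in\delta(i)}$. We write $x(S)=\sum_{e\in S}x_e$, and $\chi_S$ for the indicator vector of $S$.

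Agent $i$ has an $M^\sharp$-concave valuation $w_i:\mathbb Z^{\delta(i)}\to\mathbb R\cup\{-\infty\}$. Its domain is a finite non-empty set of net-flows of outcomes. At prices $p^i\in\mathbb R^{\delta(i)}$ she demands
$$D_i(p^i)=\arg\max_y\ \{w_i(y)+p^i\cdot y\}.$$
A **constraint** is a rational polyhedron $Q\subseteq\mathbb R^E_+$. A profile $(w_i)$ is **feasible** if some $x\in Q$ has every $y^i(x)$ in the convex hull of the domain of $w_i$. This is automatic when $0\in Q$ and every agent can abstain from trade.

DEFINITION 2.1 *An outcome $x\in Q$ and prices $(p^i)_{i\in N}$ form a **competitive equilibrium** if $y^i(x)\in D_i(p^i)$ for all $i$, and $x$ maximizes $\tau\cdot x$ over $Q$, where $\tau_e=p_e^{e^-}-p_e^{e^+}$.*

The toll $\tau_e$ is what the buyer pays less what the seller receives. The last condition says that tolls are shadow prices of binding constraints.

DEFINITION 2.2 *$Q$ is **compatible** with $G$ if every feasible profile has a competitive equilibrium.*

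Separability assumptions can be built into $G$. If $w_i$ is a sum of $M^\sharp$-concave functions of disjoint groups of arcs, replace $i$ by one vertex for each group. The equilibria do not change.

### 2.1 Background on Discrete Convexity

A function $w$ is **$M^\sharp$-concave** if, for all $y,y'$ in its domain and all $e$ with $y_e>y'_e$,
$$w(y)+w(y')\le w(y-\chi_e+\eta)+w(y'+\chi_e-\eta)$$
holds for $\eta=0$ or for some $\eta=\chi_f$ with $y_f<y'_f$. Its concave extension is denoted by $\hat w$.

An **integral polymatroid** is a set $P=\{x\ge0: x(S)\le\rho(S)\ \forall S\subseteq E\}$, where $\rho$ is integer valued, non-decreasing and submodular, with $\rho(\emptyset)=0$. A set $S$ is **tight** at $x\in P$ if $x(S)=\rho(S)$. A polyhedron is **box-integer** if its intersection with every bounded box with integer corners has only integral vertices. We use the following standard facts (Murota 2003, Chapters 4 and 6; Fujishige 2005).

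THEOREM 2.1

1. *Let $w$ be $M^\sharp$-concave with finite domain. For each $p$, the maximizers of $\hat w(y)+p\cdot y$ form an integral generalized polymatroid. Its integer points are the maximizers of $w(y)+p\cdot y$.*
2. *The affine hull of a face of an integral generalized polymatroid is given by equations $y(B)=\beta_B$, with the sets $B$ disjoint and each $\beta_B$ an integer.*
3. *Let $\mathcal L$ be a laminar family, and let each $\varphi_B$ be concave and piecewise linear with integer breakpoints. On the integer points of an integer box, $\sum_{B\in\mathcal L}\varphi_B(y(B))$ is $M^\sharp$-concave, and the same formula gives its concave extension.*
4. *An integral polymatroid is box-integer. The tight sets at any of its points are closed under union and intersection.*

When $Q$ is bounded, finite domains cost no generality. Truncation to a box that extends beyond $Q$ preserves $M^\sharp$-concavity. It also preserves equilibria, because a local maximum of an $M^\sharp$-concave function is global.

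We also use three facts on totally unimodular matrices (Schrijver 1986, Chapters 19 and 20). Integer bounds on the rows and variables of such a matrix define an integral polyhedron. Conversely, by the Hoffman–Kruskal theorem, an integer matrix $M$ is totally unimodular if $\{\xi\ge0:M\xi\le\beta\}$ is integral for all integral $\beta$. Finally, by Seymour's decomposition, total unimodularity can be tested in polynomial time.

### 2.2 Optimality

The relaxed welfare problem is
$$\text{maximize }\sum_{i\in N}\hat w_i(y^i(x))\quad\text{s.t. } x\in Q.\tag{1}$$
Kizilkale and Vohra state their results in terms of integral optima of this problem. The next lemma shows that this agrees with Definition 2.1.

LEMMA 2.1 *For a feasible profile, an outcome belongs to a competitive equilibrium if and only if it is optimal in (1).*

**Proof.** All the data are polyhedral. By linear programming duality, $x\in Q$ is optimal if and only if there are multipliers $p^i$ such that each $y^i(x)$ maximizes $\hat w_i(y)+p^i\cdot y$, and $x$ maximizes $-\sum_ip^i\cdot y^i(x)=\tau\cdot x$ over $Q$. For integral $x$ this is Definition 2.1, by Theorem 2.1(1). ∎

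For $B\subseteq\delta(i)$ let $h_{i,B}(x)=\sum_{e\in B}\sigma^i_ex_e$.

DEFINITION 2.3 *A **slice** of $Q$ is the intersection of $Q$ with a bounded integer box and a possibly empty family of equations $h_{i,B}(x)=\beta_{i,B}$. The right-hand sides are integers, and the sets $B$ used by any one agent are non-empty and disjoint.*

LEMMA 2.2 *$Q$ is compatible with $G$ if and only if every vertex of every slice is integral. If $Q$ is not compatible, then for every large integer $L$ some feasible profile that is finite on all outcomes in $[0,L]^E$ has no equilibrium.*

**Proof.** Suppose all slices are integral. Fix a feasible profile and optimal multipliers $p^i$ for (1). Let $X$ be the set of $x\in Q$ that maximize $\tau\cdot x$ and satisfy $y^i(x)\in\operatorname{conv}D_i(p^i)$ for all $i$. This is a non-empty polytope of optimal solutions. Let $x$ be one of its vertices.

For each $i$, Theorem 2.1(2) gives equations for the smallest face of $\operatorname{conv}D_i(p^i)$ containing $y^i(x)$. Together with the box $[\lfloor x\rfloor,\lceil x\rceil]$ they define a slice. If $x\pm v$ both lie in this slice, then $\tau\cdot v=0$ and $x\pm\varepsilon v\in X$ for small $\varepsilon$. Hence $v=0$. So $x$ is a vertex of the slice and is integral, and Lemma 2.1 gives an equilibrium.

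Conversely, let $x$ be a non-integral vertex of a slice $\Sigma$ with box $\prod_eI_e$. Choose $c$ so that $x$ is the unique maximizer of $c\cdot x'$ over $\Sigma$. Put
$$\Phi(x')=\sum_e\operatorname{dist}(x'_e,I_e)+\sum_{(i,B)}|h_{i,B}(x')-\beta_{i,B}|.$$
By the error bound of Hoffman (1952), there is an $H$ such that every $x'\in Q$ is within distance $H\Phi(x')$ of $\Sigma$. For $\Lambda>H\|c\|$, it follows that $x$ is the unique maximizer of $c\cdot x'-\Lambda\Phi(x')$ over $Q$.

Assign the terms $c_ex'_e-\Lambda\operatorname{dist}(x'_e,I_e)$ to the seller of $e$, and the term indexed by $(i,B)$ to agent $i$. Restrict all trades to $[0,L]$, where $L\ge\max_ex_e$. By Theorem 2.1(3) this is a feasible profile of $M^\sharp$-concave valuations, and $x$ is the only optimum of (1). There is no equilibrium. ∎

The next lemma shows that a smallest non-integral slice has a rigid form. Let $C(x)=\{e:x_e\notin\mathbb Z\}$.

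LEMMA 2.3 *Let $Q$ be box-integer and not compatible with $G$. Then there is a slice with equations $h_j=\beta_j$, $j=1,\dots,q$, $q\ge1$, with a non-integral vertex $x$, and with box $[\lfloor x\rfloor,\lceil x\rceil]$, such that:*

*(a) $2x$ is integral, and each equation involves exactly two arcs, both in $C(x)$.*

*(b) For each $j$ there is a vector $v^j$, equal to $\pm1$ on $C(x)$ and $0$ elsewhere, with $x\pm v^j/2\in Q$, $h_j(v^j)=2$, and $h_k(v^j)=0$ for $k\ne j$.*

*(c) No agent has more than one equation.*

**Proof.** Among non-integral slices choose one that minimizes the total size $\sum|B|$ of its equations. Box-integrality gives $q\ge1$. Let $x$ be a non-integral vertex, and shrink the box to $[\lfloor x\rfloor,\lceil x\rceil]$. The point $x$ remains a vertex.

Delete the equation $h_j=h_{i,B}$. The resulting slice is integral, so $x$ is not one of its vertices. Since a single hyperplane makes $x$ a vertex, $x$ lies inside an edge $[a,b]$ on which $h_j$ is not constant. The points $a$ and $b$ are corners of the box, so $v^j=b-a$ is $\pm1$ on $C(x)$ and $0$ elsewhere. Name them so that $h_j(a)<\beta_j<h_j(b)$.

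These three numbers are integers, so $h_j(v^j)\ge2$. Hence there are distinct $e,f\in B$ with $\sigma^i_ev^j_e=\sigma^i_fv^j_f=1$. The equation $h_{i,\{e,f\}}=h_{i,\{e,f\}}(a)+1$ meets the edge only at its midpoint. Using it in place of the deleted equation gives another non-integral slice. By minimality $B=\{e,f\}$. Thus $h_j(v^j)=2$ and $x=(a+b)/2$. This proves (a) and (b).

For (c), suppose $h_1$ and $h_2$ belong to agent $i$ and involve $\{e,f\}$ and $\{e',f'\}$. By (b) we can name these arcs so that, on the coordinates $(e,f,e',f')$,
$$y^i(v^1)=(1,1,1,-1),\qquad y^i(v^2)=(1,-1,1,1).$$
Delete both equations. The smallest face $F$ of the resulting slice that contains $x$ has dimension at most two. It contains the integer points $a=x-v^2/2$ and $b=x+v^1/2$. We have $a_f=b_f$, and this value is a bound of the box, whereas $x_f$ is fractional. So $a$ and $b$ lie in a proper face of $F$.

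Moreover $h_{i,\{e,e'\}}(b-a)=2$. Hence $a$ and $b$ are distinct corners of the box, and $[a,b]$ is an edge. The single equation $h_{i,\{e,e'\}}=h_{i,\{e,e'\}}(a)+1$ meets it only at its non-integral midpoint. This contradicts minimality. ∎

## 3 Polymatroid Constraints

A **trail** is a sequence $i_0,e_1,i_1,\dots,e_m,i_m$ in which the arcs are distinct and $e_k$ joins $i_{k-1}$ to $i_k$ in either direction. Agents may repeat. Its vector $d$ is $1$ on arcs traversed forwards, $-1$ on arcs traversed backwards, and $0$ elsewhere. If $m\ge2$, we call $e_1$ and $e_m$ its **end arcs**, and we call the trail **aligned** if $d_{e_1}=d_{e_m}$. An adjustment passed along an aligned trail makes its end arcs rise and fall together.

If $e,f$ are consecutive arcs of a trail and $i$ is the agent between them, then $\sigma^i_e=-d_e$ and $\sigma^i_f=d_f$. Therefore
$$h_{i,\{e,f\}}(v)=d_fv_f-d_ev_e.\tag{2}$$
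We call these forms the **links** of the trail. For arc-disjoint trails, the links at any one agent involve disjoint pairs, so they may be used together in a slice.

Let $P$ be an integral polymatroid and $x\in P$. A set $T\subseteq E$ is **pinned** at $x$ if there is a chain of tight sets $\emptyset=S_0\subset S_1\subset\dots\subset S_r$ such that $T$ is a union of some of the differences $S_k\setminus S_{k-1}$. The binding constraints then fix the volume of trade on $T$.

DEFINITION 3.1 *An **odd pairing** consists of a point $x\in P$ with $2x$ integral, a set $T$ pinned at $x$, and arc-disjoint trails inside $C(x)$, each with at least two arcs, such that*

- *the end arcs of the trails are exactly the arcs of $T\cap C(x)$, and*
- *the number of aligned trails is odd.*

THEOREM 3.1 *An integral polymatroid $P$ is compatible with a network $G$ if and only if there is no odd pairing. When there is one, equilibrium fails for some $M^\sharp$-concave valuations that are finite on every outcome in $P$.*

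**Proof.** Suppose there is an odd pairing. Form the slice with box $[\lfloor x\rfloor,\lceil x\rceil]$ in which every link of every trail is held at its value at $x$. These values are integers, because each link involves two arcs of $C(x)$.

If this slice were integral, $x$ would be a convex combination of its integer points. Let $x'$ be one with positive weight. Every set tight at $x$ is tight at $x'$, so $x'(T)=x(T)$. By (2), $x'-x$ equals $\pm d/2$ on each trail. The end arcs of a trail therefore contribute $\pm1$ to $x'(T)-x(T)$ if the trail is aligned, and $0$ otherwise. The other arcs of $T$ contribute nothing. So $x'(T)-x(T)$ is odd, a contradiction. Lemma 2.2 now gives incompatibility and the last assertion.

Conversely, suppose $P$ is not compatible. Take $x$, $h_j$ and $v^j$ from Lemma 2.3, and write $C=C(x)$.

*The trails.* Each equation joins two arcs of $C$ at a common agent, and each arc occurs in at most one equation at each of its endpoints. The equations therefore string arcs into paths and cyclic sequences. A cyclic sequence cannot occur: by (2) its forms would sum to zero, whereas the $h_j$ are linearly independent by Lemma 2.3(b). So the $h_j$ are precisely the links of some arc-disjoint trails in $C$, each with at least two arcs. Let $Z$ be the set of their end arcs. Summing (2) along the trails gives
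$$\sum_jh_j(v)\equiv v(Z)\pmod 2\qquad\text{for integral }v.\tag{3}$$

*The pinned set.* Take a maximal chain $\emptyset=S_0\subset\dots\subset S_r$ of tight sets at $x$. Every tight set $S$ is a union of differences of this chain. Indeed, maximality gives $S\subseteq S_r$, and it forces the tight set $(S\cap S_k)\cup S_{k-1}$ to equal $S_{k-1}$ or $S_k$. Put $A_k=(S_k\setminus S_{k-1})\cap C$ and
$$W=\{v\in\mathbb R^E:\ v=0\text{ outside }C,\ \ v(A_k)=0\text{ for all }k\}.$$
If $v\in W$, then $x\pm\varepsilon v$ lie in $P$ and in the box for small $\varepsilon$. As $x$ is a vertex of the slice, no non-zero $v\in W$ has $h_j(v)=0$ for all $j$. Also $v^j\in W$, since $x\pm v^j/2\in P$. Hence every $v\in W$ satisfies
$$2v=\sum_jh_j(v)\,v^j.$$
Let $v\in W$ be integral, and read this identity at any coordinate in $C$. Each $v^j$ is odd there, so $\sum_jh_j(v)$ is even. By (3), $v(Z)$ is even.

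Taking $v=\chi_e$ for $e\in C\setminus S_r$ shows that $Z\subseteq S_r$. Taking $v=\chi_e-\chi_f$ for $e,f\in A_k$ shows that $Z$ contains all or none of $A_k$. Thus $Z=T\cap C$ for a union $T$ of differences of the chain.

*The parity.* By (2) and Lemma 2.3(b), $d_ev^1_e$ is constant along each trail, except that it changes sign across the link $h_1$. Consider the sum of $v^1$ over the two end arcs of a trail. For a trail that does not contain $h_1$, this sum is $\pm2$ if the trail is aligned and $0$ otherwise. For the trail that contains $h_1$, the two cases are interchanged. Since $v^1\in W$ and $Z$ is a union of sets $A_k$, we have $v^1(Z)=0$. So an even number of trails contribute $\pm2$, and the number of aligned trails is odd. ∎

If $P$ is a box, no tight set contains a fractional arc, and there is no odd pairing. A large box gives the unconstrained existence theorem. In the counterexample of Kizilkale and Vohra, two opposite arcs $e,g$ satisfy $x_e+x_g\le1$. There $x=(\frac12,\frac12)$, $T=\{e,g\}$ and the trail $e,g$ form an odd pairing.

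COROLLARY 3.1 *Every integral polymatroid is compatible with $G$ if and only if $G$ has no aligned trail.*

**Proof.** An odd pairing contains an aligned trail. Conversely, let an aligned trail have end arcs $e,f$, and take $P=\{x\in[0,1]^E:x_e+x_f\le1\}$. The point that is $\frac12$ on the trail and $0$ elsewhere gives an odd pairing with $T=\{e,f\}$. ∎

In the setting of Kizilkale and Vohra, the linear side of each trade can be split off as a vertex of its own. What remains is a union of stars whose arcs all leave the center. Such a network has no aligned trail, so their theorem is a case of Corollary 3.1. On any network with an aligned trail the answer depends on the polymatroid, and Theorem 3.1 supplies it.

## 4 General Constraints

A designer often chooses the form of a constraint before knowing its capacities or the size of the market. We now ask for compatibility that does not depend on these, and we no longer require a polymatroid.

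### 4.1 Unspecified Capacities

Let $A$ be an integer matrix with columns indexed by $E$, and let $Q_b=\{x\ge0:Ax\le b\}$. Introduce a variable $z^i_e$ for each $i\in N$ and $e\in\delta(i)$. Let $M(G,A)$ be the coefficient matrix, in the variables $(x,z)$, of the forms
$$Ax,\qquad z^i_e-\sigma^i_ex_e\quad(i\in N,\ e\in\delta(i)),\qquad \sum_{e\in\delta(i)}z^i_e\quad(i\in N).$$

THEOREM 4.1 *$Q_b$ is compatible with $G$ for every integral $b$ if and only if $M(G,A)$ is totally unimodular. In particular, this can be decided in polynomial time.*

**Proof.** Suppose $M=M(G,A)$ is totally unimodular. Consider a slice of $Q_b$ with at most one equation for each agent. For an equation $h_{i,B}=\beta$, impose $z^i_e-\sigma^i_ex_e=0$ for $e\in B$, and $\sum_ez^i_e=\beta$. Fix all other $z$ variables at zero. This expresses the slice as the projection of a polytope given by integer bounds on the rows and variables of $M$. So the slice is integral. In particular $Q_b$ is box-integer, and Lemma 2.3(c) shows that it is compatible.

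Conversely, suppose every $Q_b$ is compatible. Let $(x,z)$ be a vertex of $\{(x,z)\ge0:M(x,z)\le\beta\}$ with $\beta$ integral. Let $b$ be the part of $\beta$ belonging to $A$. By the Hoffman–Kruskal theorem it suffices to show that $(x,z)$ is integral.

Call $z^i_e$ *tied* if the row $z^i_e-\sigma^i_ex_e$ is binding, and *free* if it is positive and not tied. An agent has at most one free variable, and if she has one then her sum row is binding. Otherwise $z$ alone could be perturbed in two opposite directions.

Consider an agent with a binding sum row and no free variable. Let $B_i$ be the set of arcs of her tied variables. Her other variables are zero, so $h_{i,B_i}(x)$ is an integer. Hold these forms at their values at $x$, and use the box $[\lfloor x\rfloor,\lceil x\rceil]$. This defines a slice of $Q_b$.

Suppose $x\pm v$ lie in this slice. Extend $v$ to the $z$ variables by changing each tied $z^i_e$ by $\sigma^i_ev_e$, and letting each free variable offset its agent's total change. This direction preserves every binding constraint. In particular, if a tied $z^i_e$ is zero, then $x_e$ is an integer and $v_e=0$. As $(x,z)$ is a vertex, $v=0$.

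So $x$ is a vertex of the slice, and it is integral by Lemma 2.2. The tied variables are then integral. Each free variable is integral because of its binding sum row, and the rest are zero. ∎

### 4.2 Well-Connected Networks

Connectivity refers to $G$ with orientations ignored. The **net sales** of a coalition $U\subseteq N$ are
$$s_U(x)=\sum_{i\in U}\sum_{e\in\delta(i)}\sigma^i_ex_e.$$
A trail from $i$ to $j$ has $s_U(d)=\chi_U(i)-\chi_U(j)$. Coalitions $U$ and $V$ **cross** if $U\cap V$, $U\setminus V$, $V\setminus U$ and $N\setminus(U\cup V)$ are all non-empty.

DEFINITION 4.1 *A full-dimensional constraint $Q$ is a **net-sales constraint** if:*

*(i) every facet is either a **bound** $\pm x_e\le\beta$, or else a **quota** $s_U(x)\le\beta$, with $\beta$ an integer;*

*(ii) whenever two quota facets meet in a face of codimension two, their coalitions do not cross.*

Given inequalities for $Q$, both conditions can be checked in polynomial time by linear programming. Condition (ii) concerns only adjacent facets, but it controls every face.

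LEMMA 4.1 *Let $G$ be connected and let $Q$ be a net-sales constraint. The affine hull of any face $F$ is obtained by fixing, at integer values, some coordinates $x_e$ and the net sales of all parts of some partition of $N$.*

**Proof.** Call a face *inner* if it lies in no bound facet. We treat inner faces first.

For $\phi\in\mathbb R^N$ put $s_\phi(x)=\sum_e(\phi(e^+)-\phi(e^-))x_e$. Since $G$ is connected, $s_\phi$ vanishes identically only for constant $\phi$. Let $\mathcal V(F)$ be the space of all $\phi$ such that $s_\phi$ is constant on $F$. If $F$ is inner of codimension $m$, then $\mathcal V(F)$ has dimension $m+1$. It is spanned by $\chi_N$ and the vectors $\chi_U$ of the facets containing $F$.

We show by induction on $m$ that $\mathcal V(F)$ consists of the functions constant on the parts of a partition into $m+1$ parts, each with integer net sales on $F$. This is clear for $m\le1$. For $m=2$, exactly two facets contain $F$. By (ii) their coalitions are nested, after taking complements if necessary. They split $N$ into three parts with integer net sales.

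Let $m\ge3$ and $x^0\in F$. Choose faces $F_1,\dots,F_m$ of codimension $m-1$ containing $F$, and points $x^j\in F_j$, so that the vectors $x^j-x^0$ are linearly independent modulo the directions of $F$. These faces are inner. The functionals $r_j(\phi)=s_\phi(x^j-x^0)$ on $\mathcal V(F)$ are linearly independent, and $\ker r_j=\mathcal V(F_j)$.

Represent agent $i$ by the point $\pi_i$ of the dual space of $\mathcal V(F)$ given by $\pi_i(\phi)=\phi(i)$. These points span the dual space. If $i$ and $i'$ lie in the same part for $F_j$, then $\pi_i-\pi_{i'}$ is a multiple of $r_j$. Hence, for every $j$, the points are covered by $m$ lines parallel to $r_j$.

Suppose there are at least $m+2$ distinct points, and choose $m+2$ that span. They satisfy a unique linear dependence, up to scaling. For each $j$, either three of them lie on one of the $m$ lines, or two lines contain two each. In both cases there is a dependence involving exactly those three or four points. Their affine hull has dimension at most two and is parallel to $r_j$. By uniqueness the same points arise for every $j$. Then $r_1,\dots,r_m$ lie in a plane, which contradicts $m\ge3$.

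So there are exactly $m+1$ distinct points. They partition $N$, and by dimension $\mathcal V(F)$ contains every function constant on the parts. The partitions for $F_1$ and $F_2$ arise from this one by merging two different pairs of parts. All parts but at most one therefore appear unmerged in one of them, and have integer net sales. So does the last part, because $s_N=0$. This completes the induction.

Now let $F$ be any face, and write the facets as $a_j\cdot x\le b_j$. Let $c$ be a non-negative combination of the normals of the facets containing $F$. Choose it generically, so that any subset of these normals whose span contains $c$ spans them all.

Obtain $Q_\varepsilon$ by tightening every bound facet by a small $\varepsilon>0$. Maximize $c$ over $Q_\varepsilon$ and take a basic optimal dual solution $\lambda$. There are finitely many basic solutions, so one $\lambda$ serves for a sequence $\varepsilon\to0$. Since $Q_\varepsilon\subseteq Q$, the limit gives $\sum_j\lambda_jb_j\le\max_Qc\cdot x$. Every point of $F$ attains this maximum, so every facet in the support $J$ of $\lambda$ contains $F$. By the choice of $c$, the equations indexed by $J$ define the affine hull of $F$.

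The quota facets in $J$ all contain an optimal point of $Q_\varepsilon$, which lies on no bound facet. Their intersection is therefore an inner face $F'\supseteq F$, with $F'=Q$ if there are none. The affine hull of $F$ is that of $F'$ cut by the bound equations in $J$. ∎

THEOREM 4.2 *Let $Q$ be full-dimensional. If $G$ is connected and $Q$ is a net-sales constraint, then $kQ$ is compatible with $G$ for every positive integer $k$. If $G$ is 3-edge-connected, the converse holds.*

**Proof.** Definition 4.1 is preserved by integer scaling, so for the first assertion we may take $k=1$. A vertex $x$ of a slice is the unique solution of the slice equations, the binding box equations, and the equations of Lemma 4.1 for the smallest face of $Q$ containing $x$.

From the net sales equation of each part, subtract the slice equations of the agents in that part. Each term $\sigma^i_ex_e$ now occurs in exactly one of these equations. Apart from rows that fix a coordinate, every column thus has at most one entry $1$, at most one entry $-1$, and no other non-zero entry. The system is totally unimodular with integer right-hand sides, so $x$ is integral. Lemma 2.2 applies.

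For the converse, suppose every $kQ$ is compatible. For a face $F$, let $K_F$ be the cone of all $v$ with $a\cdot v\le0$ for each facet $a\cdot x\le\beta$ containing $F$. Given $z\in\mathbb Z^E$ and arc-disjoint trails with vectors $d^1,\dots,d^n$, put
$$Y=\Big\{z+\sum_lt_ld^l:\ t\in[0,1]^n\Big\}.$$
We claim that $Y\cap K_F$ is integral. Take a rational point $x^0$ in the relative interior of $F$, and a large $k$ with $kx^0$ integral. Then $kx^0+(Y\cap K_F)=(kx^0+Y)\cap kQ$. By (2) this is a slice of $kQ$, which proves the claim.

*Condition (i).* Let $F$ be a facet $a\cdot x\le\beta$, where the entries of $a$ are coprime integers. Since $Q$ is box-integer, $F$ contains an integer point, so $\beta$ is an integer. Choose an integral $z$ with $a\cdot z=-1$. If a trail had $a\cdot d\ge2$, the segment $Y\cap K_F$ would end at the non-integral point $z+d/(a\cdot d)$. Trails can be reversed, so
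$$|a\cdot d|\le1\quad\text{for every trail.}\tag{4}$$
Applied to subtrails, (4) shows that the non-zero terms $a_ed_e$ along any trail are $\pm1$ and alternate in sign.

Suppose $a\cdot d=0$ for every cycle. Then $a\cdot x=s_\phi(x)$ for an integral $\phi$. Applying (4) to paths shows that $\phi$ takes only two consecutive values, so $a\cdot x=s_U(x)$ for some $U$.

Otherwise some cycle $\Gamma$ has $a\cdot d\neq0$. If $\Gamma$ had two or more non-zero terms, they would alternate all the way round and cancel. So it has exactly one. If an arc outside $\Gamma$ has a non-zero coefficient, choose one nearest to $\Gamma$. Traverse it, follow a shortest path to $\Gamma$, and go round $\Gamma$. The path has only zero coefficients, so one of the two directions round $\Gamma$ violates (4). Hence $a=\pm\chi_e$ for some $e$.

*Condition (ii).* Suppose the quota facets of crossing coalitions $U,V$ meet in a face $F$ of codimension two. Then $K_F=\{v:s_U(v)\le0,\ s_V(v)\le0\}$. Pick
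$$i_1\in U\cap V,\qquad j_1\notin U\cup V,\qquad i_2\in U\setminus V,\qquad j_2\in V\setminus U.$$
Join a new vertex to $j_1$, $i_2$ and $j_2$. By 3-edge-connectivity and Menger's theorem, there are three arc-disjoint paths from $i_1$ to the new vertex. They give arc-disjoint paths in $G$ from $i_1$ to $j_1$, $i_2$ and $j_2$. Let $d^1$ be the first, and join the other two into a trail $d^2$ from $i_2$ to $j_2$. Let $z$ be the vector of a path from $j_1$ to $i_2$.

The pair $(s_U,s_V)$ takes the values $(1,1)$, $(1,-1)$ and $(-1,0)$ at $d^1$, $d^2$ and $z$. So $Y\cap K_F$ is described by $t\in[0,1]^2$, $t_1+t_2\le1$ and $t_1\le t_2$. It has a non-integral vertex at $t=(\frac12,\frac12)$, a contradiction. ∎

For instance, take a connected supply chain arranged in tiers, with every arc going from one tier to the next. Place a positive integer cap on the total shipment out of each tier. These caps are quotas on nested coalitions. An equilibrium therefore exists for every feasible profile, although the market is multi-sided and no valuation need be separable.

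The converse in Theorem 4.2 fails for 2-edge-connected networks. On a directed cycle with arcs $1,2,3,4$, let $Q=\{x\ge0:x_1\le x_3,\ x_2\le x_4\}$. Every row in a slice of $Q=kQ$ involves one coordinate or a difference of two, so all slices are integral. Yet the two quota facets are adjacent and their coalitions cross.

## 5 Impossibility

Theorem 3.1 turns the search for counterexamples into a combinatorial task. We use it to show that being two-sided does not protect a market, and that the capacities themselves matter.

EXAMPLE 1 *One seller and one buyer are joined by parallel arcs $e,g,f$, and $P=\{x\in[0,1]^3:x_e+x_f\le1\}$. The point $x\equiv\frac12$, the set $T=\{e,f\}$ and the trail $e,g,f$ form an odd pairing. Concretely, let the seller value an outcome at $\min\{1,x_e+x_g\}-x_g$, and the buyer at $\min\{1,x_g+x_f\}$. No outcome in $P$ has welfare above $1$, while the relaxation attains $3/2$.*

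EXAMPLE 2 *Let $G$ be the path*
$$0\xrightarrow{\ e\ }1\xrightarrow{\ g_1\ }2\xleftarrow{\ g_2\ }3\xrightarrow{\ g_3\ }4\xrightarrow{\ f\ }5,$$
*and for $k=1,2$ let*
$$P_k=\{x\in[0,1]^E:\ x_e+x_f\le1,\ \ x_{g_1}+x_{g_2}+x_{g_3}\le k\}.$$
*The two polymatroids have the same edge directions. For $P_2$, the point $x\equiv\frac12$, the set $T=\{e,f\}$ and the whole path form an odd pairing.*

*At a half-integral point of $P_1$, at most two of the $g$ arcs are fractional. So a trail in $C(x)$ cannot contain all three, and the only possible aligned trails are $(e,g_1)$ and $(g_3,f)$. Since $P_1$ is a product, a pinned set has integer volume on $\{e,f\}$. It therefore contains an even number of fractional arcs from this pair. If an odd pairing used $(e,g_1)$, then $f$ would also be an end arc. Its trail would contain $g_3$, so $g_2$ would be integral and that trail would be $(g_3,f)$. The other case is symmetric. Aligned trails thus occur in even number, and $P_1$ is compatible.*

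In Example 2, tightening one capacity restores equilibrium for all valuations. Unless $\mathrm P=\mathrm{NP}$, no efficient test can replace the condition of Theorem 3.1.

THEOREM 5.1 *Given $G$ and a rational matrix with columns indexed by $E$, it is coNP-complete to decide whether the independence polytope $P$ of its column matroid is compatible with $G$. This holds even with one seller and one buyer.*

**Proof.** An odd pairing, together with its chain of tight sets, has polynomial size. It can be verified in polynomial time, since membership in $P$ can be (Cunningham 1984). By Theorem 3.1 the problem is in coNP.

It is NP-complete to decide whether some $r$ columns of a rational $r\times n$ matrix are linearly dependent (Khachiyan 1995). We may assume that the matrix has rank $r$ and no zero column. Let $G$ consist of $n$ parallel arcs.

If every $r$ columns are independent, then $P=\{x\in[0,1]^E:x(E)\le r\}$. As $x(E)$ is the seller's net sales, $P$ is compatible by Theorem 4.2.

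Otherwise there is a circuit $K$ with $2\le|K|\le r$, and a column $g$ outside its span. Pick distinct $e,f\in K$. Let $x$ be the average of the indicator vectors of the independent sets $K\setminus\{e\}$ and $(K\setminus\{f\})\cup\{g\}$. Then $C(x)=\{e,g,f\}$ and $K$ is tight. With $T=K$, the aligned trail $e,g,f$ completes an odd pairing. ∎

## 6 Conclusion

Under an integral polymatroid constraint, equilibrium is guaranteed for all $M^\sharp$-concave valuations exactly when there is no odd pairing. Linearity on one side of the market is one way to exclude odd pairings, and non-crossing quotas on net sales are another. We leave open the complexity of compatibility for an explicitly listed laminar family with fixed capacities, and the analogue of Theorem 4.2 for networks of lower connectivity.
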